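\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\exc}{\mathrm{exc}}

\begin{document}

\title{Approximability and Tractability of Recursive McCormick Linearization in Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Recursive McCormick Linearization (RML) of a multilinear program has one artificial variable for each nonlinear monomial and further variables for intermediate products. We call the number of the latter its excess. Raghunathan, Cardonha, Bergman, and Nohra proved that finding a smallest RML is NP-hard, and that it is fixed-parameter tractable in degree three. This article strengthens both results. In degree $d$, the best polynomial-time approximation ratio for the excess is $\Theta(2^d)$ unless P${}={}$NP: ratio $2^d$ is achievable, and every ratio below $2^{d-7}$ is NP-hard. Deciding whether excess $k$ suffices is fixed-parameter tractable in every fixed degree and has a kernel with $O(k^{d-1})$ monomials. Under standard assumptions, this exponent is optimal, and the running time $2^{dk}$ cannot be improved to $2^{(1-\varepsilon)dk}$ for large $d$. For the total number of artificial variables, where earlier guarantees were linear in $d$, we give polynomial-time algorithms with ratio $O(d/\log d)$ for fixed $d$ and $O(d\log\log d/\log d)$ for unrestricted $d$.
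\end{abstract}

\section{Introduction}

This article studies how well one can minimize the number of variables used to linearize a \emph{multilinear program} (MLP)
\begin{equation}\label{mlp}
\min_{\boldsymbol{x}\in\Omega}\; f(\boldsymbol{x})=\sum_{i=1}^m\alpha_i\prod_{j\in J_i}x_j ,
\end{equation}
where $\Omega$ is $[0,1]^n$ or $\{0,1\}^n$ and $J_i\subseteq[n]$. We speak of a $d$-MLP if every monomial has degree at most $d$, and we measure the length of an instance by $N=\sum_i|J_i|$.

A \emph{Recursive McCormick Linearization} (RML) builds each monomial through a sequence of bilinear products. Every product receives an artificial variable, which is tied to its two factors by the inequalities of \citet{McCormick}. Each nonlinear monomial needs a variable of its own. The part of an RML that can be optimized is therefore its \emph{excess}, the number of artificial variables that do not represent a monomial of $f$.

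\begin{example}
Let $f(\boldsymbol{x})=x_1x_2x_3x_4-x_1x_2x_5+x_3x_4$. Multiplying from left to right creates the intermediate products $x_1x_2$ and $x_1x_2x_3$, which gives size five and excess two. Writing the first monomial as $(x_1x_2)(x_3x_4)$ gives size four and excess one.
\end{example}

\citet[Theorems 2 and 3]{RCBN} show that the minimum linearization of a 3-MLP is NP-hard and fixed-parameter tractable. Their algorithm combines a quadratic kernel with a search tree of size $O(3^k)$. Both proofs count the pairs selected to cover the cubic monomials, that is, the excess. These theorems leave open how closely the optimum can be approximated and what happens in higher degree. We obtain the following results.
\begin{itemize}
\item \textbf{Approximation Threshold:} The minimum excess of a $d$-MLP can be approximated within $2^d$, and it is NP-hard to approximate within any factor below $2^{d-7}$ (Theorem~\ref{thm:hard}). The threshold is thus determined up to an absolute constant factor.
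\item \textbf{Fixed-Parameter Tractability:} In every fixed degree, excess at most $k$ can be decided in time $(2^{d-1}-1)^kN^{O(1)}$, and there is a kernel with $O(k^{d-1})$ monomials. Conditional lower bounds match the base up to a factor $2^{o(d)}$ and the kernel exponent exactly (Theorem~\ref{thm:fpt}).
\item \textbf{Total Size:} The minimum size of an RML can be approximated within a factor sublinear in $d$, even when $d$ is part of the input (Theorem~\ref{thm:size}).
\end{itemize}

We review earlier work in \S\ref{sec:lit} and fix the notation in \S\ref{sec:def}. The excess is treated in \S\ref{sec:min}, with proofs in the appendix, and the total size in \S\ref{sec:size}. Open questions appear in \S\ref{sec:con}.

\section{Literature Review}\label{sec:lit}

\citet{RCBN} formulate the choice of an RML as an optimization problem. The journal version of their article also states tractability for degree three. A separate line of work concerns the strength of the resulting relaxations \citep{HPW,Khajavirad,SW}.

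The size problem has older counterparts. It is the Ensemble Computation problem of \citet{GJ}, whose hardness proof also starts from vertex cover, and it is equivalent to minimizing a cancellation-free linear circuit \citep{BF}. The closest work on approximation is that of \citet{AM} on AND-circuits. There, the two factors of a product may overlap, which makes no difference in degree three. For the total size, they prove hardness below $1.0051$ and achieve ratio $1.278$ in degree three, and they achieve ratio $d-3/2$ in degree $d$. They also prove fixed-parameter tractability in the number $m$ of monomials, which can be arbitrarily larger than the excess. For RMLs, linearizing each monomial separately has ratio $d-1$, and we know of no earlier guarantee of order $o(d)$. For the excess, the vertex cover reduction yields hardness factors up to two, the last step being the recent preprint of \citet{OpenAI}.

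Several of our tools are borrowed. The test in the proof of Theorem~\ref{thm:hard} is a large-alphabet version of the intersecting-family tests for hypergraph vertex cover \citep{DGK,DGKR}. Its soundness is a statement about average list satisfiability in the sense of \citet{GRS}. The kernel adapts the sunflower method for hitting set \citep{Cygan}, and the running-time lower bound groups variables as in \citet{PW}. The extraction of complete bipartite subgraphs is a classical way to decompose and compress dense graphs \citep{CES,FM}, and our search for them among few rows follows \citet{MT}.

The main new ingredients are Proposition~\ref{prop:embed} and Lemma~\ref{lem:dense}. The first encodes $\Omega(2^d)$ independent choices in a monomial of degree $d$. The second finds dense submatrices in any instance that has a small RML, however sparse the instance is overall.

\section{Linearization of Multilinear Programs}\label{sec:def}

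Coefficients and linear terms do not affect the size of an RML. We therefore identify \eqref{mlp} with a family $\cF=\{J_1,\dots,J_m\}$ of distinct sets with at least two elements, which we also call monomials. A set \emph{splits in} a family $\cS$ if it is the disjoint union of two nonempty sets, each of which is a singleton or a member of $\cS$.

\begin{definition}
A \emph{linearization} of $\cF$ is a family $\cS\supseteq\cF$ such that every member of $\cS$ is contained in a monomial and splits in $\cS$. Its \emph{size} is $|\cS|$ and its \emph{excess} is $|\cS\setminus\cF|$.
\end{definition}

Choosing one split for each member of $\cS$ gives a proper triple set of cardinality $|\cS|$ in the sense of \citet[Definition 1]{RCBN}. Conversely, the heads of the triples that certify a triple set as proper form a linearization. The two notions thus have the same minimum size, which we denote by $\opt=\opt(\cF)$. The minimum excess is $\exc(\cF)=\opt-m$. For a $d$-MLP we have
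\begin{equation}\label{trivial}
m\le\opt\qquad\text{and}\qquad N\le d\cdot\opt .
\end{equation}
Logarithms are in base two.

\section{Minimum Linearization}\label{sec:min}

We begin in \S\ref{sec:subset} with a crude algorithm. In \S\ref{sec:complexity} we show that its guarantee for the excess is optimal up to a constant factor, and then we turn to exact algorithms.

\subsection{Subset Linearization}\label{sec:subset}

Algorithm \texttt{Subset} starts with $\cS=\cF$. While some monomial $J$ does not split in $\cS$, it adds to $\cS$ all subsets of $J$ with at least two elements. This is the analogue of the maximal packing algorithm for hitting set, and it runs in time $2^dN^{O(1)}$.

\begin{proposition}\label{prop:subset}
For a $d$-MLP with $d\ge3$, \texttt{Subset} returns a linearization of excess at most $(2^d-d-2)\,\exc(\cF)$.
\end{proposition}

\subsection{Complexity and Tractability Results}\label{sec:complexity}

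\subsubsection{Hitting Set Instances as $d$-MLPs}

A direct reduction from hitting set spends one variable of a monomial on each element of a set, so it gives a hardness factor of at most $d$. To do better, we encode elements by subsets of a small pool of variables shared by the whole instance.

Let $C$ be a set of $D\ge2$ indices and let $\Sigma$ be the family of its $2^D-1$ nonempty subsets. A \emph{$(D,q)$-system} consists of a finite set $G$ of \emph{groups} and a family $\cE$ of nonempty subsets of $G\times\Sigma$ such that, for each $E\in\cE$, the set
\[
G(E)=\{g:(g,a)\in E\text{ for some }a\}
\]
has at most $q$ elements. Let $\tau(\cE)$ be the minimum size of a \emph{hitting set}, that is, a subset of $G\times\Sigma$ that meets every member of $\cE$.

\begin{proposition}\label{prop:embed}
For fixed $D$ and $q$, a $(D,q)$-system can be transformed in polynomial time into a $(D+q+2)$-MLP $\cF$ with $\exc(\cF)=\tau(\cE)$.
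\end{proposition}

\subsubsection{Hardness of Approximation}

Each additional group in a set costs one unit of degree and so halves the alphabet $\Sigma$. We therefore need a gap proportional to $|\Sigma|$ with a constant number of groups per set. Four groups suffice.

\begin{proposition}\label{prop:gap}
For fixed $D\ge2$ and $\gamma\in(0,1)$, it is NP-hard to distinguish $(D,4)$-systems with $\tau(\cE)\le|G|$ from those with $\tau(\cE)>(1-\gamma)2^{D-1}|G|$.
\end{proposition}

Taking $D=d-6$ and $q=4$ in Propositions~\ref{prop:embed} and~\ref{prop:gap}, and recalling Proposition~\ref{prop:subset}, gives our main result.

\begin{theorem}\label{thm:hard}
Fix $d\ge8$. Approximating the minimum excess of a $d$-MLP within any constant factor smaller than $2^{d-7}$ is NP-hard. The factor $2^d-d-2$ is achievable in polynomial time.
\end{theorem}

\subsubsection{Reduction Rules and Fixed-Parameter Tractability}

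The next theorem extends the search tree and the kernel of \citet{RCBN} to every degree and shows that little room remains in either bound. The Strong Exponential Time Hypothesis (SETH) asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$ \citep{IP}.

\begin{theorem}\label{thm:fpt}
For fixed $d\ge3$, consider the problem of deciding whether $\exc(\cF)\le k$, given a $d$-MLP $\cF$ and an integer $k\ge1$. Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] The problem can be solved in time $(2^{d-1}-1)^kN^{O(1)}$.
\item[(b)] Under SETH, it cannot be solved in time $2^{(1-\varepsilon)dk}N^{O(1)}$ if $d$ is large enough in terms of $\varepsilon$.
\item[(c)] An instance can be reduced in polynomial time to an equivalent one with $O(k^{d-1})$ monomials.
\item[(d)] No such reduction achieves $O(k^{d-1-\varepsilon})$ monomials unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
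\end{enumerate}
\end{theorem}

\section{Approximation of the Total Size}\label{sec:size}

We now count all artificial variables. In this section, $d=\max_i|J_i|$. The result below follows from Lemmas~\ref{lem:dense} and~\ref{lem:kst}.

\begin{theorem}\label{thm:size}
There are deterministic algorithms that find a linearization of size
\begin{enumerate}
\item[(a)] $O(d/\log d)\cdot\opt$ in time $d^{O(\log d)}N^{O(1)}$;
\item[(b)] $O(d\log\log d/\log d)\cdot\opt$ in time $N^{O(1)}$.
\end{enumerate}
Here $d\ge3$, and all hidden constants are absolute.
\end{theorem}

\subsection{Block Linearization}

Both algorithms maintain a remainder $A_i\subseteq J_i$ for each monomial, starting from $A_i=J_i$. For $s\ge2$, an \emph{$s$-block} is a pair $(I,S)$ with $I\subseteq[m]$, $|I|=|S|=s$, and $S\subseteq A_i$ for all $i\in I$. To \emph{extract} it is to replace $A_i$ by $A_i\setminus S$ for all $i\in I$.

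After any sequence of extractions, each $J_i$ is partitioned into the sets extracted from it and the singletons of $A_i$. We build each extracted set by adding one index at a time, and then each $J_i$ by adding one part at a time. The partial unions with at least two elements form a linearization. An $s$-block accounts for at most $2s$ of these sets and decreases $\sum_i|A_i|$ by $s^2$. Hence the size is bounded by a charge of $2/s$ for each index occurrence removed in an $s$-block, plus one for each occurrence that remains.

\subsection{Dense Submatrices of the Remainder}

The blocks we extract may cut across the sets of an optimal linearization in an arbitrary way. The next lemma shows that this does no harm: as long as the remainders are large in total, they are dense somewhere.

\begin{lemma}\label{lem:dense}
Let $A_i\subseteq J_i$ for $i\in[m]$ be arbitrary. Let $\eta\in(0,1]$, let $w\ge1$, and let $t$ be a positive integer. If
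\[
\sum_{i\in[m]}|A_i|>\eta N+wt\cdot\opt,
\]
then there are $R\subseteq[m]$ and $Z\subseteq\bigcap_{i\in R}J_i$ with $|R|\ge t$, $|Z|>w$, and $\sum_{i\in R}|A_i\cap Z|\ge\eta|R||Z|$.
\end{lemma}

\begin{proof}
Fix a minimum linearization $\cS$ and one split of each of its members. Splitting $J_i$ recursively gives a binary tree $T_i$ whose leaves are the singletons of $J_i$. For a node $B$, let $R(B)=\{i:B\text{ is a node of }T_i\}$.

For a fixed index $j$, the sets $R(B)$ with $j\in B$ are pairwise nested or disjoint. Indeed, if $i\in R(B)\cap R(B')$, then $B$ and $B'$ both lie on the path from the root of $T_i$ to $\{j\}$. Say $B'$ lies below $B$. As the splits are fixed, every tree containing $B$ contains $B'$, so $R(B)\subseteq R(B')$.

Call a node $B$ \emph{thin at} $j\in B$ if fewer than $\eta|R(B)|$ of the $i\in R(B)$ have $j\in A_i$. Call a pair $(i,j)$ with $j\in A_i$ \emph{lost} if some node of $T_i$ is thin at $j$, and \emph{kept} otherwise. For fixed $j$, consider the inclusion-maximal sets among the $R(B)$ with $B$ thin at $j$. They are disjoint subsets of $\{i:j\in J_i\}$, and they contain every $i$ for which $(i,j)$ is lost. There are thus at most $\eta|\{i:j\in J_i\}|$ such $i$. Summing over $j$, at most $\eta N$ pairs are lost, so more than $wt\cdot\opt$ pairs are kept.

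Next, partition each $J_i$ into \emph{pieces} as follows. Start from the root of $T_i$, and keep splitting any current part $B$ with $|B|\ge2$ and $|R(B)|<t$. Each member of $\cS$ is split in at most $t-1$ trees, and each split adds one piece. The total number of pieces is therefore at most $m+(t-1)\opt\le t\cdot\opt$.

It follows that for some $i$ and some piece $B$ of $J_i$, the set $Z=\{j\in B\cap A_i:(i,j)\text{ is kept}\}$ has more than $w$ elements. Since $w\ge1$, the piece $B$ is not a singleton, so $|R(B)|\ge t$. Moreover, $B$ is not thin at any $j\in Z$. Thus $R=R(B)$ and $Z$ have the required properties.
\end{proof}

The second lemma is the counting argument of \citet{KST}.

\begin{lemma}\label{lem:kst}
Let $Y_i$, $i\in R$, be subsets of a nonempty set $Z$ with $\sum_{i\in R}|Y_i|\ge\eta|R||Z|$, where $\eta>0$. If $|R|\ge2s/\eta$, then some $I\subseteq R$ with $|I|=s$ satisfies $|\bigcap_{i\in I}Y_i|\ge(\eta/2)^s|Z|$.
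\end{lemma}

\begin{proof}
Choose $I$ uniformly at random. An index that lies in $c$ of the sets belongs to the intersection with probability $\binom cs/\binom{|R|}s\ge(\max\{c-s,0\}/|R|)^s$. This lower bound is convex and nondecreasing in $c$, and the average of $c$ over $Z$ is at least $\eta|R|$. By Jensen's inequality, the expected size of the intersection is at least $(\eta-s/|R|)^s|Z|\ge(\eta/2)^s|Z|$.
\end{proof}

\subsection{Approximation Guarantees}

For $d$ below any absolute constant, \eqref{trivial} shows that it suffices to extract nothing. We may thus assume that the integer $L$ chosen in each proof is at least two.

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
Let $L=\lfloor(\log d)/8\rfloor$. For $s=L,L-1,\dots,2$, extract $s$-blocks until none is left. A block can be found by testing the at most $md^s$ subsets of size $s$ of the remainders, and there are at most $N$ extractions. This gives the running time.

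Let $N_s$ be the value of $\sum_i|A_i|$ after phase $s$, and let $N_{L+1}=N$. We claim that
\begin{equation}\label{phase}
N_s\le2(s/L)^2d\cdot\opt\qquad(2\le s\le L).
\end{equation}
Put $\eta=(s/L)^2$, $t=L^2$, and $w=16^L$. Since $L^4\le16^L$ and $d\ge16^{2L}$, we have $wt\le d/L^2\le\eta d$. If \eqref{phase} fails, then \eqref{trivial} gives $N_s>\eta N+wt\cdot\opt$, and Lemma~\ref{lem:dense} provides $R$ and $Z$. We have $|R|\ge L^2\ge2s/\eta$. Also, $(L/s)^s\le\binom Ls\le2^L$ implies $(\eta/2)^s\ge8^{-L}$. By Lemma~\ref{lem:kst}, some $s$ remainders share at least $8^{-L}w=2^L\ge s$ indices. An $s$-block is then left after phase $s$, a contradiction.

By summation by parts and \eqref{phase}, the size of the linearization is at most
\[
\sum_{s=2}^L\frac2s(N_{s+1}-N_s)+N_2
=\frac{2N}L+\sum_{s=3}^L\frac{2N_s}{s(s-1)}
\le\Big(\frac2L+L\cdot\frac6{L^2}\Big)d\cdot\opt
=\frac{8d}L\,\opt .\qedhere
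\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Let $L$ be the largest integer with $(2L)^{4L+5}\le d$, so that $L=\Theta(\log d/\log\log d)$. We look for an $L$-block as follows. For each $h\in[m]$, form the list
\[
Q_h=\{i\in[m]:|A_i\cap J_h|\ge d/(8L^4)\}.
\]
If it has more than $16L^5$ members, truncate it to any $16L^5$ of them. Then test, for each $I\subseteq Q_h$ of size $L$, whether $|\bigcap_{i\in I}A_i|\ge L$. There are at most $(16L^5)^L\le d^2\le N^2$ tests for each $h$. The algorithm extracts blocks, recomputing the lists each time, until all tests fail. It runs in polynomial time.

We claim that some test succeeds whenever $\sum_i|A_i|>2d\cdot\opt/L$. Apply Lemma~\ref{lem:dense} with $\eta=1/L$, $t=4L^2$, and $w=d/(4L^3)$; its hypothesis holds by \eqref{trivial}. Fix any $h\in R$, so that $Z\subseteq J_h$.

Suppose first that $Q_h$ was truncated. Each of the $16L^5$ sets $A_i\cap J_h$ with $i\in Q_h$ contains at least a fraction $1/(8L^4)$ of $J_h$, and $|J_h|\ge d/(8L^4)$. By Lemma~\ref{lem:kst}, some $L$ of them have an intersection of size at least
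\begin{equation}\label{common}
(16L^4)^{-L}\frac d{8L^4}\ge\frac{(2L)^5}{8L^4}\ge L .
\end{equation}

Suppose now that $Q_h$ was not truncated. Every $i\in R\setminus Q_h$ has $|A_i\cap Z|<d/(8L^4)<|Z|/(2L)$. Put $Y_i=A_i\cap Z$ for $i\in R\cap Q_h$ and $Y_i=\emptyset$ for $i\in R\setminus Q_h$. Then $\sum_{i\in R}|Y_i|\ge|R||Z|/(2L)$ and $|R|\ge4L^2$. By Lemma~\ref{lem:kst}, some $L$ of the sets $Y_i$ share at least $(4L)^{-L}w$ indices, which is at least the left-hand side of \eqref{common}. These sets are nonempty, so their subscripts lie in $Q_h$. This proves the claim.

At termination, the size is therefore at most $2N/L+2d\cdot\opt/L\le(4d/L)\,\opt$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

The difficulty of minimizing the excess of an RML grows exponentially with the degree. Up to a factor of $128$, no polynomial-time algorithm has a better guarantee than adding all subsets of each monomial that does not yet split, unless P${}={}$NP. Likewise, under SETH, branching over all splits is close to the best exact method in terms of $k$. For the total size, extracting large common factors improves on the linear guarantee by a nearly logarithmic factor.

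Two gaps remain. The constant in Theorem~\ref{thm:hard} is not determined. In addition, the instances in that theorem have far more monomials than excess, so it gives no lower bound matching Theorem~\ref{thm:size}. We do not know whether $d/\log d$ is the right order for the total size in fixed degree. The constants in Theorem~\ref{thm:size} are also large, and we make no claim about its performance in the small degrees typical of benchmark instances.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS}
S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3):501--555, 1998.

\bibitem[Arpe and Manthey(2006)]{AM}
J. Arpe and B. Manthey. Approximability of minimum AND-circuits. In \emph{SWAT 2006}, LNCS 4059, pages 292--303. Full version: ECCC TR06-045.

\bibitem[Boyar and Find(2013)]{BF}
J. Boyar and M. Find. Cancellation-free circuits in unbounded and bounded depth. arXiv:1305.3041, 2013.

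\bibitem[Chung et~al.(1983)]{CES}
F. R. K. Chung, P. Erd\H{o}s, and J. Spencer. On the decomposition of graphs into complete bipartite subgraphs. In \emph{Studies in Pure Mathematics}, pages 95--101. Birkh\"auser, 1983.

\bibitem[Cygan et~al.(2015)]{Cygan}
M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Dell and van Melkebeek(2014)]{DvM}
H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM}, 61(4):23, 2014.

\bibitem[Dinur et~al.(2002)]{DGK}
I. Dinur, V. Guruswami, and S. Khot. Vertex cover on $k$-uniform hypergraphs is hard to approximate within factor $(k-3-\varepsilon)$. ECCC TR02-027, 2002.

\bibitem[Dinur et~al.(2005)]{DGKR}
I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.}, 34(5):1129--1146, 2005. Numbering as in arXiv:cs/0304026.

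\bibitem[Erd\H{o}s and Rado(1960)]{ER}
P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem[Feder and Motwani(1995)]{FM}
T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. \emph{J. Comput. System Sci.}, 51(2):261--272, 1995.

\bibitem[Garey and Johnson(1979)]{GJ}
M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Guruswami et~al.(2023)]{GRS}
V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. arXiv:2310.16344, 2023.

\bibitem[Hojny et~al.(2019)]{HPW}
C. Hojny, M. E. Pfetsch, and M. Walter. Integrality of linearizations of polynomials over binary variables using additional monomials. arXiv:1911.06894, 2019.

\bibitem[Impagliazzo and Paturi(2001)]{IP}
R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62(2):367--375, 2001.

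\bibitem[Khajavirad(2022)]{Khajavirad}
A. Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. arXiv:2209.13034, 2022.

\bibitem[K\H{o}v\'ari et~al.(1954)]{KST}
T. K\H{o}v\'ari, V. T. S\'os, and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.}, 3:50--57, 1954.

\bibitem[McCormick(1976)]{McCormick}
G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Programming}, 10:147--175, 1976.

\bibitem[Mubayi and Tur\'an(2010)]{MT}
D. Mubayi and G. Tur\'an. Finding bipartite subgraphs efficiently. \emph{Inform. Process. Lett.}, 110(5):174--177, 2010.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

\bibitem[P\u{a}tra\c{s}cu and Williams(2010)]{PW}
M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. In \emph{SODA 2010}, pages 1065--1075.

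\bibitem[Raghunathan et~al.(2022)]{RCBN}
A. U. Raghunathan, C. Cardonha, D. Bergman, and C. J. Nohra. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955, 2022. Journal version: \emph{INFORMS J. Comput.}, 37(6):1650--1669, 2025. Numbering as in the arXiv version.

\bibitem[Raz(1998)]{Raz}
R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3):763--803, 1998.

\bibitem[Schutte and Walter(2023)]{SW}
E. Schutte and M. Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570, 2023.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:min}}

We use four published results.

\begin{fact}[Label cover]\label{fact:lc}
For every $\delta>0$ there are finite sets $\Gamma,\Gamma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U,W$ and a map $\pi_{uw}:\Gamma\to\Gamma'$ for each edge $uw$. A labeling $\sigma$ maps $U$ to $\Gamma$ and $W$ to $\Gamma'$, and it satisfies $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. The task is to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\delta$ of them.
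\end{fact}

This follows from \citet{ALMSS} and \citet{Raz}; see \citet[Theorem 3.1]{DGKR}. The next statement is the case $s=2$ of \citet[Lemma 2.5]{DGKR}. We write $\mu_p$ for the distribution on subsets that includes each element independently with probability $p$.

\begin{fact}[Intersecting families]\label{fact:int}
For all $p\in(0,1/2)$ and $\beta>0$ there is a positive integer $t$ such that, over any finite ground set, every family of $\mu_p$-measure at least $\beta$ has two members, possibly equal, that share fewer than $t$ elements.
\end{fact}

A \emph{sunflower} with core $Y$ is a family of sets any two of which intersect exactly in $Y$. The \emph{petal} of a member $J$ is $J\setminus Y$. The following lemma is due to \citet{ER}; see \citet[Chapter 2]{Cygan} for the algorithm.

\begin{fact}[Sunflowers]\label{fact:sun}
Among more than $\ell!(p-1)^\ell$ distinct sets of size $\ell$, a sunflower with $p$ members can be found in polynomial time.
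\end{fact}

The last result is due to \citet{DvM}.

\begin{fact}[Compression]\label{fact:dvm}
Let $h\ge2$ and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time algorithm maps vertex cover instances on $h$-uniform hypergraphs with $\nu$ vertices to equivalent instances, of any fixed problem, with $O(\nu^{h-\varepsilon})$ bits.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:subset}]
Every added set splits, because all its subsets with at least two elements are present after the same iteration. Hence the output is a linearization.

Let $\cS^*$ be a minimum linearization, and consider an iteration that treats $J$. The set $J$ splits in $\cS^*$ but not in the current family $\cS$. One part of its split therefore lies in $\cS^*\setminus\cS\subseteq\cS^*\setminus\cF$, and this part is added in the iteration. There are thus at most $\exc(\cF)$ iterations. Each adds only proper subsets of $J$ with at least two elements, of which there are at most $2^d-d-2$.
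\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
The indices are the elements of $C$, the groups, and two \emph{private} indices $z_E,z'_E$ for each $E\in\cE$. For $(g,a)\in G\times\Sigma$, define the \emph{key} $K(g,a)=\{g\}\cup a$. Distinct pairs have distinct keys. The family $\cF$ consists of the following sets:
\begin{enumerate}
\item[(i)] the subsets of $C$ with at least two elements;
\item[(ii)] the set $J_E=C\cup G(E)\cup\{z_E,z'_E\}$ for each $E\in\cE$;
\item[(iii)] the set $J_E\setminus K(g,a)$ for each $E\in\cE$ and $(g,a)\in E$;
\item[(iv)] for each set in (iii), its subsets with at least two elements that contain $z_E$ but not $z'_E$.
\end{enumerate}
The degree is at most $D+q+2$, and there are at most $2^D+2^{D+q+2}|\cE|$ monomials. No key is a singleton. No key is a monomial either, because a key contains a group but no private index.

All monomials other than those in (ii) split in $\cF$. In (i) we split off any index, in (iii) we split off $z'_E$, and in (iv) we split off any index other than $z_E$. Each key $K(g,a)$ also splits in $\cF$, into $\{g\}$ and $a$. Given a hitting set, add the keys of its elements to $\cF$. Then each $J_E$ splits into a key and a set from (iii). Hence $\exc(\cF)\le\tau(\cE)$.

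Conversely, let $\cS$ be a linearization and put $\cX=\cS\setminus\cF$. Each member of $\cX$ is contained in a monomial, so it contains private indices of at most one $E$. Form $H\subseteq G\times\Sigma$ by taking $(g,a)$ for each key $K(g,a)\in\cX$, and one arbitrary element of $E$ for each member of $\cX$ that contains a private index of $E$. Then $|H|\le|\cX|$.

It remains to show that $H$ meets $E$ when no member of $\cX$ contains $z_E$ or $z'_E$. Let $P,Q$ be a split of $J_E$ in $\cS$ with $z_E\in P$. Then $P$ is a singleton or a monomial.

Suppose that $z'_E\in Q$. Then $Q$ is also a singleton or a monomial. Every monomial containing $z'_E$ contains $z_E$, so $Q=\{z'_E\}$ and $P=J_E\setminus\{z'_E\}$. This set is not a singleton. It is not a monomial either: only the sets in (iv) contain $z_E$ without $z'_E$, and each of these omits a group of $G(E)$. We have a contradiction.

Thus $P$ contains both private indices and differs from $J_E$, so it is a set from (iii). It follows that $Q=K(g,a)$ for some $(g,a)\in E$. Then $Q\in\cX$, and $(g,a)\in H\cap E$.
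\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $r=|\Sigma|=2^D-1$, $b=2^{D-1}-1$, and $p=b/r\in(0,1/2)$. Take $t$ from Fact~\ref{fact:int} for this $p$ and $\beta=\gamma2^{-r-1}$. We reduce from the problem of Fact~\ref{fact:lc} with $\delta=\gamma/(4t^2)$.

\emph{Construction.} The groups are the pairs $(u,\xi)$ with $u\in U$ and $\xi:\Gamma\to\Sigma$. Consider any two edges $uw$ and $u'w$, possibly equal, any maps $\xi_1,\xi_2,\xi'_1,\xi'_2:\Gamma\to\Sigma$, and any $\Lambda,\Lambda'\subseteq\Sigma$ of size $b$. Put
\[
B=\xi_1^{-1}(\Lambda)\cap\xi_2^{-1}(\Lambda),\qquad
B'=(\xi'_1)^{-1}(\Lambda')\cap(\xi'_2)^{-1}(\Lambda').
\]
Whenever $\pi_{uw}(B)\cap\pi_{u'w}(B')=\emptyset$, we include in $\cE$ the set
\begin{equation}\label{test}
\big(\{(u,\xi_1),(u,\xi_2)\}\times(\Sigma\setminus\Lambda)\big)\;\cup\;
\big(\{(u',\xi'_1),(u',\xi'_2)\}\times(\Sigma\setminus\Lambda')\big).
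\end{equation}
This set is nonempty and involves at most four groups. Since $\Sigma$ and $\Gamma$ have constant size, the construction takes polynomial time.

\emph{Completeness.} Let $\sigma$ satisfy all edges, and let $H$ contain the element $((u,\xi),\xi(\sigma(u)))$ for each group $(u,\xi)$. If $H$ missed the set \eqref{test}, we would have $\sigma(u)\in B$ and $\sigma(u')\in B'$. Then $\sigma(w)$ would lie in $\pi_{uw}(B)\cap\pi_{u'w}(B')$, which is empty. Hence $\tau(\cE)\le|G|$.

\emph{Soundness.} Let $H$ be a hitting set with $|H|\le(1-\gamma)2^{D-1}|G|$, and write $H(g)=\{a:(g,a)\in H\}$. Call a group $g$ \emph{light} if $|H(g)|\le b$. Every other group contributes at least $2^{D-1}$ elements to $H$, so at least a fraction $\gamma$ of the groups are light. Call $u\in U$ \emph{good} if at least a fraction $\gamma/2$ of the groups $(u,\xi)$ are light. By averaging, at least a fraction $\gamma/2$ of the vertices of $U$ are good.

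Fix a good $u$. For each light group $(u,\xi)$, the set $H(u,\xi)$ is contained in a subset of $\Sigma$ of size $b$, and there are at most $2^r$ such subsets. Hence there is a $\Lambda_u\subseteq\Sigma$ of size $b$ such that $H(u,\xi)\subseteq\Lambda_u$ for at least a fraction $\beta$ of all maps $\xi$. For a uniformly random $\xi$, the set $\xi^{-1}(\Lambda_u)$ has distribution $\mu_p$. The family
\[
\{\xi^{-1}(\Lambda_u):H(u,\xi)\subseteq\Lambda_u\}
\]
therefore has $\mu_p$-measure at least $\beta$. By Fact~\ref{fact:int}, there are maps $\xi_{u,1},\xi_{u,2}$ with $H(u,\xi_{u,1})\cup H(u,\xi_{u,2})\subseteq\Lambda_u$ such that
\[
B_u=\xi_{u,1}^{-1}(\Lambda_u)\cap\xi_{u,2}^{-1}(\Lambda_u)
\]
has fewer than $t$ elements.

Let $u,u'$ be good neighbors of a vertex $w$. The set \eqref{test} formed from $\xi_{u,1},\xi_{u,2},\Lambda_u$ and $\xi_{u',1},\xi_{u',2},\Lambda_{u'}$ is disjoint from $H$, so it does not belong to $\cE$. Consequently,
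\begin{equation}\label{agree}
\pi_{uw}(B_u)\cap\pi_{u'w}(B_{u'})\ne\emptyset .
\end{equation}
Taking $u'=u$ shows in particular that $B_u\neq\emptyset$.

We now choose labels independently at random. Each good $u$ receives a uniform element of $B_u$. Each $w$ with a good neighbor fixes one such neighbor $u'$ and receives a uniform element of $\pi_{u'w}(B_{u'})$. All other labels are arbitrary. By \eqref{agree}, each edge at a good vertex is satisfied with probability at least $1/t^2$. By regularity, these edges make up at least a fraction $\gamma/2$ of all edges. Some labeling thus satisfies at least a fraction $\gamma/(2t^2)>\delta$ of the edges. Therefore the negative instances of Fact~\ref{fact:lc} give $\tau(\cE)>(1-\gamma)2^{D-1}|G|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Since $\exc(\cF)\le N$, we may assume $k\le N$.

\emph{Part (a).} We explore a search tree whose nodes are families $\cS\supseteq\cF$, starting from $\cF$. Accept if $|\cS\setminus\cF|\le k$ and every member of $\cS$ splits in $\cS$. Otherwise, abandon the node if $|\cS\setminus\cF|\ge k$. In the remaining case, choose a member that does not split and branch over its at most $2^{d-1}-1$ partitions into two nonempty parts. Each branch adds to $\cS$ the parts that are neither singletons nor already present.

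Every branch adds at least one set, so the depth is at most $k$, and each node takes polynomial time. If $\cS^*$ is a linearization of excess at most $k$, then following its splits keeps $\cS\subseteq\cS^*$. On this path, $|\cS\setminus\cF|\ge k$ forces $\cS=\cS^*$, so the path ends in acceptance.

\emph{Part (b).} Take $q$ from SETH for $\delta=\varepsilon/2$. Let $d\ge q+4$ be so large that $(1-\varepsilon)d/(d-q-3)<1-\varepsilon/2$, and put $D=d-q-2$. Given a $q$-CNF formula with $\nu$ variables and no empty clause, divide the variables into $k=\lceil\nu/(D-1)\rceil$ groups of size at most $D-1$. Since $2^{D-1}\le|\Sigma|$, we can encode the assignments to each group by distinct elements of $\Sigma$.

For each group $g$, put into $\cE$ the set of all $(g,a)$ such that $a$ encodes an assignment to $g$. For each clause, put into $\cE$ the set of all $(g,a)$ such that $a$ encodes an assignment to $g$ that makes a literal of the clause true. This is a $(D,q)$-system. A hitting set of size at most $k$ selects exactly one assignment per group, so one exists if and only if the formula is satisfiable. By Proposition~\ref{prop:embed}, an algorithm with the stated running time would decide satisfiability in time
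\[
2^{(1-\varepsilon)d\,(\nu/(d-q-3)+1)}\,\nu^{O(1)}=O(2^{(1-\varepsilon/2)\nu}),
\]
contradicting SETH.

\emph{Part (c).} Let $\cU$ be the family of monomials that do not split in $\cF$. Each has at least three elements. Put $p=2^{2^d}(dk+1)+1$. We apply the following rules in order.

\textbf{Rule 1.} Choose a maximal subfamily $\cP\subseteq\cU$ in which any two members share at most one index. If $|\cP|>k$, return a fixed negative instance. This is valid because, in any linearization $\cS$, each member of $\cP$ contains a set of $\cS\setminus\cF$, and no such set lies in two members of $\cP$. Otherwise, mark the at most $k\binom d2$ pairs contained in members of $\cP$. By maximality, every member of $\cU$ contains a marked pair.

\textbf{Rule 2.} Suppose that, for some $\ell\in[d-2]$, a marked pair lies in more than $\ell!(p-1)^\ell$ members of $\cU$ of size $\ell+2$. Apply Fact~\ref{fact:sun} to these sets with the pair removed, and then restore the pair. We obtain a sunflower in $\cU$ with $p$ members and some core $Y$. Its petals are nonempty, as its members are distinct and of equal size. Define the \emph{type} of a member $J$ as
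\[
\{S\subseteq Y: J\setminus S\text{ is a singleton or belongs to }\cF\}.
\]
There are at most $2^{2^d}$ types, so some $dk+2$ members have the same type. Delete one of these from $\cU$, leaving $\cF$ unchanged. Repeat while the rule applies.

\textbf{Rule 3.} Return $(\cF',k)$, where $\cF'$ consists of the monomials contained in a member of the final family $\cU$.

The rules take polynomial time, and
\[
|\cF'|\le2^d\,k\binom d2\sum_{\ell=1}^{d-2}\ell!(p-1)^\ell=O(k^{d-1}).
\]
Given a linearization of $\cF$, keep the members that are contained in a member of the final $\cU$. They form a linearization of $\cF'$ with no larger excess.

Conversely, let $\cF'\cup\cX$ be a linearization of $\cF'$ with $|\cX|\le k$. The members of $\cX$, the members of the final $\cU$, and the monomials that never belonged to $\cU$ all split in $\cF\cup\cX$. We show the same for the monomials deleted by Rule 2, by induction in reverse order of deletion.

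Let $J$ be deleted from a sunflower with core $Y$. By induction, the other $dk+1$ selected members of its type split in $\cF\cup\cX$. Their petals are disjoint and $|\bigcup\cX|\le dk$, so one of them, say $J'$, has a petal disjoint from $\bigcup\cX$. Since $J'$ does not split in $\cF$, one part $S$ of its split lies in $\cX$, and hence $S\subseteq Y$. The other part $J'\setminus S$ contains the nonempty petal, so it is not in $\cX$. It is therefore a singleton or a member of $\cF$. As $J$ and $J'$ have the same type, this also holds for $J\setminus S$, and $J$ splits in $\cF\cup\cX$. Hence $\exc(\cF)\le k$.

\emph{Part (d).} We extend the vertex cover reduction of \citet{RCBN}, which is the case $d=3$. Given a $(d-1)$-uniform hypergraph on $\nu$ vertices, take one index per vertex and a further index $y$. Let $\cF$ contain, for each edge $e$, the set $e\cup\{y\}$ and all subsets of $e$ with between $2$ and $d-2$ elements.

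Adding the pairs $\{y,v\}$, with $v$ in a vertex cover, gives a linearization. Conversely, let $\cS$ be a linearization. Every split of $e\cup\{y\}$ has a part equal to $e$ or to $T\cup\{y\}$ with $\emptyset\ne T\subsetneq e$. Such a part is neither a singleton nor a monomial, so it lies in $\cS\setminus\cF$. Choosing one vertex from each member of $\cS\setminus\cF$ thus gives a vertex cover. Hence $\exc(\cF)$ equals the vertex cover number.

We may assume $k\le\nu$. After renaming indices, an instance with $O(k^{d-1-\varepsilon})$ monomials can be written with $O(\nu^{d-1-\varepsilon}\log\nu)=O(\nu^{d-1-\varepsilon/2})$ bits. The claim follows from Fact~\ref{fact:dvm} with $h=d-1$.
\end{proof}

\end{document}
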